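# Inapproximability of Min-max Submodular Ranking: A Trade-off Between Two Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In min-max submodular ranking, $k$ agents hold weighted monotone submodular functions on one ground set. A single ordering must minimize the largest total weighted cover time of any agent. Chen, Im, Moseley, Xu and Zhang proved a hardness factor of $\Omega(\ln k+\ln(1/\epsilon))$, where $\epsilon$ is the least non-zero marginal value. Their two terms come from two separate reductions.

This paper shows that the two sources of hardness reinforce each other. Assume $\mathrm P\ne\mathrm{NP}$ and fix $0<\delta\le1$. The best $\beta$ for which the ratio $(1+\delta)\ln k+\beta\ln(1/\epsilon)+O(1)$ is achievable in polynomial time lies between $1/(2\delta)$ and $1/\delta+2$. For every fixed value of $\ln k/\ln(1/\epsilon)$, we determine the optimal leading constant within a factor of $1.27$. When all agents share a list of $M$ functions, we determine it exactly: the threshold is $2\ln(M/\epsilon)$.

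## 1 Introduction

Submodular ranking (SR), introduced by Azar and Gamzu [3], asks for an ordering of a ground set that covers a collection of monotone submodular functions early on average. Chen et al. [5] proposed a fair version, in which each of $k$ agents has her own SR instance and the ordering is judged by the agent who fares worst.

The fair version contains set cover in two ways. The points of a set cover instance can be placed inside one function, which gives a hardness factor of about $\ln(1/\epsilon)$. They can also become agents, which gives about $\ln k$. One might expect the best approximation ratio to be the single-agent ratio plus $\ln k$. We show that this is false unless $\mathrm P=\mathrm{NP}$.

### 1.1 Problem Definition

An instance of min-max submodular ranking for multiple agents (SRMA) has a ground set $U=[n]$ and $k$ agents. Agent $i$ holds monotone submodular functions $f^{(i)}_1,\dots,f^{(i)}_m:2^U\to[0,1]$ with positive weights $w^{(i)}_j$. Each function is given by a value oracle and satisfies $f(\emptyset)=0$ and $f(U)=1$. The input includes a number $\epsilon\in(0,1]$ such that every non-zero marginal value is at least $\epsilon$.

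A set $S$ *covers* $f$ if $f(S)=1$. The cover time $\mathrm{cov}(f,\pi)$ is the length of the shortest prefix of the permutation $\pi$ that covers $f$. The cost of $\pi$ is
$$\max_{i\in[k]}\ \sum_{j=1}^m w^{(i)}_j\,\mathrm{cov}(f^{(i)}_j,\pi),$$
and $\mathrm{OPT}$ is the least cost.

In the case of *shared functions*, there is one list of $M$ functions, and each agent puts non-negative weights on it.

### 1.2 Applications

**Web Search Ranking.** Suppose that a user is satisfied by the first relevant result, and that each agent is a distribution over $M$ user types. This is min-sum set cover for multiple agents, which is the case $\epsilon=1$. Its approximation threshold turns out to be $\min\{\ln k,\,2\ln M\}$ for every fixed value of $\ln k/\ln M$. Fair ranking can therefore be twice as hard to approximate as set cover on $M$ points.

**Decision Trees with Multiple Distributions.** A non-adaptive decision tree for $M$ hypotheses gives shared functions with $\epsilon=1/(M-1)$ [5]. Our algorithm has ratio $(4+\delta)\ln M+O_\delta(1)$ here, for any number of distributions. We do not claim that our lower bounds hold for this subclass.

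### 1.3 Our Contributions

For $p\ge1$ and $a,b>0$, define
$$g^-(p)=1+\max\Big\{\frac1{p^2},\frac1{2p}\Big\},\qquad g^+(p)=1+\frac1{\sqrt{p^2-p+1}},$$
$$\Gamma^\pm(a,b)=\inf_{p\ge1}\ g^\pm(p)\,(a+pb).$$
Our main result is the following lower bound.

**Theorem 1.** *Fix positive integers $a,b$ and $\delta>0$. It is NP-hard to approximate SRMA within $(1-\delta)\,\Gamma^-(\ln k,\ln(1/\epsilon))$. The hard instances have unit weights and a constant number of explicit coverage functions per agent. They satisfy $\ln(1/\epsilon)=bL$ and $aL\le\ln k\le(a+\delta)L$, where $L$ tends to infinity.*

An algorithm shows that this bound is not far from the truth.

**Theorem 2.** *Fix $p\ge1$ and $\delta>0$. SRMA has a deterministic polynomial-time algorithm with ratio $(1+\delta)\,g^+(p)\,(\ln k+p\ln(1/\epsilon))+O_{p,\delta}(1)$.*

Elementary estimates, proved in Appendix A, give
$$a+2b+\tfrac14\min\{a,\sqrt{ab}\}\ \le\ \Gamma^-(a,b)\ \le\ \Gamma^+(a,b)\ \le\ a+2b+\min\{a,2\sqrt{ab}\},\tag{1}$$
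$$\Gamma^-(a,b)\ge\max\{a+\sqrt{2ab},\ 2(a+b)-a^2/b\},\qquad \Gamma^+\le1.27\,\Gamma^-.\tag{2}$$
Suppose that $\mathrm P\neq\mathrm{NP}$ and that $\gamma=\ln k/\ln(1/\epsilon)$ is fixed. By (1), the best ratio is asymptotically
$$\ln k+2\ln(1/\epsilon)+\Theta\Big(\min\big\{\ln k,\ \sqrt{\ln k\,\ln(1/\epsilon)}\big\}\Big),$$
where the hidden constants do not depend on $\gamma$. As a multiple of $\ln(k/\epsilon)$, it tends to $2$ as $\gamma\to0$ and to $1$ as $\gamma\to\infty$.

Call $(\alpha,\beta)$ *achievable* if some polynomial-time algorithm has ratio $\alpha\ln k+\beta\ln(1/\epsilon)+O(1)$.

**Corollary 3.** *If $\mathrm P\ne\mathrm{NP}$, every achievable pair satisfies*
$$\alpha>1,\qquad \beta\ge\frac1{2(\alpha-1)},\qquad \beta\ge2+\frac{(\max\{2-\alpha,0\})^2}4.$$
*For every $0<\delta\le1$, the pairs $(1+\delta,\ 1/\delta+2)$ and $(2+\delta,\ 2+\delta)$ are achievable.*

In particular, an algorithm that approaches the best coefficient of $\ln(1/\epsilon)$ must nearly double the coefficient of $\ln k$.

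Chen et al. also asked for a better approximation for shared functions. For this case our bounds meet.

**Theorem 4.** *Fix $\delta>0$. SRMA with $M$ shared functions has a deterministic polynomial-time algorithm with ratio $(2+\delta)\ln(M/\epsilon)+O_\delta(1)$. The ratio $(2-\delta)\ln(M/\epsilon)$ is NP-hard, even when $k\le M^2$ and each agent has two non-zero weights. The hardness holds for $\epsilon=1$, and also with $\ln(1/\epsilon)/\ln M$ arbitrarily close to any prescribed positive constant.*

### 1.4 Related Works

**Submodular Ranking.** Normalized greedy has ratio $4\ln(1/\epsilon)+8$ for one agent [3]. Im, Nagarajan and van der Zwaan [10] gave another analysis, and Al-Thani, Cui and Nagarajan [1] obtained $4(1+\ln(1/\epsilon))$. The closest work to ours is [5]. It gives the ratio $O(\ln(1/\epsilon)\log(\min\{n,W\})\log k)$ for SRMA, where $W$ is the largest total weight of an agent. Its hardness reductions treat $k$ and $\epsilon$ separately.

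**Set Cover and Min-sum Set Cover.** The $\ln n$ threshold for set cover comes from [11, 8, 12, 7], and we use it as a black box. Our use of several label cover vertices with a common neighbor follows Feige [8] and Moshkovitz [12]. The tables in Section 3 play the role of their partition systems. For one agent, min-sum set cover has threshold $4$ [9], and a recent preprint [15] gives the ratio $4$ for its generalized version.

**Rounding and Potential Functions.** Our algorithm measures progress by the normalized marginals of [3]. Spreading a schedule over time with a kernel is an idea of Bansal, Batra, Farhadi and Tetali [4]. Deriving a greedy rule from random sampling of an unknown optimum follows Young [14].

## 2 Warm-up: A Fractional Game

We first isolate the reason for the trade-off. This paragraph is only motivation. Divide an optimal ordering into equal *slots*, and suppose that an algorithm spends $\lambda_t$ times as many elements as the optimum on slot $t$. By choosing a bad agent, an adversary can cancel about $\ln k$ units of this effort, once for all of her functions. By choosing a bad point of a coverage function, it can cancel about $\ln(1/\epsilon)$ units, separately for each function. The first option is strong when the optimum covers the functions together, and the second when it covers them at different times. The algorithm must resist every mixture of the two.

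Fix positive integers $q$ and $m$. A *plan* $P$ consists of slots $t_1,\dots,t_m\in[2q]$ with average at most $q+2$, together with a set $J\subseteq[m]$ whose members all have the same slot $t_J$. Indices in $J$ are *joint*, and the others are *private*. For $\lambda\in\mathbb R_{\ge0}^{2q}$, define the loads
$$A(P)=\begin{cases}\lambda_{t_J}&J\ne\emptyset\\0&J=\emptyset,\end{cases}\qquad B_j(P)=\begin{cases}\lambda_{t_j}&j\notin J\\0&j\in J.\end{cases}$$
We say that $(q,m)$ *forces $\Gamma$ against $(a,b)$* if the following holds. For every $\lambda$ with $\sum_t\lambda_t<q\Gamma$, some random plan has $\mathbb E[A]\le a$ and $\mathbb E[B_j]\le b$ for all $j$.

**Lemma 5.** *Let $a,b>0$. Against $(a,b)$, the pair $(q,2)$ forces $2b$, and the pair $(q,2q)$ forces $\Gamma^-(a,b)$.*

*Proof.* For the first claim, take $J=\emptyset$, choose $t_1$ uniformly, and set $t_2=2q+1-t_1$.

For the second claim, let $m=2q$ and suppose that no suitable random plan exists for $\lambda$. Put $B=\frac1m\sum_jB_j$. Permuting the indices at random makes all $\mathbb E[B_j]$ equal. Hence the convex hull of the points $(A(P),B(P))$ misses $(-\infty,a]\times(-\infty,b]$, and a linear form with non-negative coefficients strictly separates the two sets. Both coefficients are positive, because some plan has $A=0$ and some plan has $B=0$. So there is $p>0$ such that every plan satisfies
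$$A(P)+pB(P)\ge R:=a+pb.$$

For a real time $r\in(0,2]$, use the slot $\lceil qr\rceil$ and write $\lambda(r)=\lambda_{\lceil qr\rceil}$. Times with average at most $1+1/q$ give slots with average at most $q+2$. We use three kinds of plans.

* All indices are joint at a time $r\le1$. This gives
$$\lambda(r)\ge R.\tag{3}$$
* All indices are private, half at a time $r\le1$ and half at $2-r$. This gives
$$\lambda(r)+\lambda(2-r)\ge2R/p.\tag{4}$$
* For $0<r\le y\le1$, there are $\lfloor ym\rfloor$ private indices at time $r$, and the others are joint at time $1+y$. The average time is $1+y-\frac{\lfloor ym\rfloor}m(1+y-r)\le1+\frac1m$. This gives
$$\lambda(1+y)+py\,\lambda(r)\ge R.\tag{5}$$

It remains to show that $I:=\int_0^2\lambda(r)\,dr=\frac1q\sum_t\lambda_t$ is at least $\Gamma^-(a,b)$. If $p\le1$, then (4) gives $I\ge2R/p\ge2(a+b)\ge\Gamma^-(a,b)$.

Now let $p>1$. Set $z=\min\{1/p,\,1-1/p\}$ and $r_0=pz^2/2$, so that $r_0\le z\le1/2$. Apply (5) with $r=py^2/2\le y$, and integrate over $y\in(0,z]$. Since $dr=py\,dy$, we obtain
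$$\int_0^{r_0}\lambda+\int_1^{1+z}\lambda\ \ge\ zR.\tag{6}$$
If $p\ge2$, add to (6) the integral of (3) over $[r_0,1]$. This gives $I\ge(z+1-r_0)R=(1+\frac1{2p})R$.

If $p<2$, add instead the integral of (3) over $[1-z,1]$ and the integral of (4) over $[r_0,1-z]$. The intervals on which $\lambda$ is integrated have disjoint interiors, so
$$I\ge\Big(2z+\frac2p(1-z-r_0)\Big)R=\Big(2z-z^2+\frac2{p^2}\Big)R=\Big(1+\frac1{p^2}\Big)R.$$
In both cases $I\ge g^-(p)(a+pb)\ge\Gamma^-(a,b)$. ∎

## 3 Inapproximability Results for SRMA

The following key lemma turns the game into a reduction.

**Lemma 6.** *Fix positive integers $a,b,q,m$ such that $(q,m)$ forces $\Gamma>0$ against $(a,b)$, and fix $\eta\in(0,1/2)$. Given a 3CNF formula $\Psi$, one can in polynomial time either conclude that $\Psi$ is unsatisfiable, or construct a set $V$ with $|V|\ge|\Psi|$, an integer $N$ and an SRMA instance with the following properties, where $L=\ln|V|$.*

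1. *Each agent has $m$ coverage functions of unit weight, each on the point set $V^b$. Also $aL\le\ln k\le(a+\eta)L$.*
2. *If $\Psi$ is satisfiable, then $\mathrm{OPT}\le m(q+2)N$.*
3. *If $\Psi$ is unsatisfiable, then for every set $Q$ of at most $(1-\eta)^3q\Gamma LN$ elements, there is an agent none of whose functions is covered by $Q$.*

We first derive the theorem and then prove the lemma.

*Proof of Theorem 1.* By Lemma 5, we may apply Lemma 6 with $m=2q$ and $\Gamma=\Gamma^-(a,b)$. We take $\epsilon=|V|^{-b}$. If $\Psi$ is unsatisfiable, property 3 applied to a prefix shows that every ordering costs more than $m(1-\eta)^3q\Gamma LN$. The gap is therefore at least
$$(1-\eta)^3\frac q{q+2}\,\Gamma^-(a,b)\,L.$$
Since $\Gamma^-$ is monotone and homogeneous, $\Gamma^-(\ln k,\ln(1/\epsilon))\le(1+\eta)\Gamma^-(a,b)L$. Choose $q$ large and $\eta$ small. ∎

### 3.1 The Construction

We use two known reductions, both of which run in polynomial time.

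**Fact 7 (Label Cover [2, 13]; see [8] for regularity).** *For every $\zeta>0$ there are finite alphabets $\Sigma,\Sigma'$ and a reduction from $\Psi$ to a biregular bipartite graph with sides $X,Y$ and a map $\phi_{xy}:\Sigma\to\Sigma'$ on each edge. A labeling $\ell$ satisfies the edge $xy$ if $\phi_{xy}(\ell(x))=\ell(y)$. If $\Psi$ is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $\zeta$ fraction of them.*

**Fact 8 (Set Cover [12, 7]).** *For every $\eta>0$ there is a reduction from $\Psi$ to a set system $(V,\mathcal S)$ with $|V|\ge|\Psi|$ and an integer $\kappa$. If $\Psi$ is satisfiable, then $\kappa$ sets cover $V$. Otherwise every cover has more than $(1-\eta)\kappa\ln|V|$ sets.*

Set
$$\theta=\frac{\eta^2}{8(a+mb)},\qquad\zeta=\frac{\theta\eta^2}{16q^4\Gamma^2},$$
and apply Fact 7. A *star* is a tuple $(y;x_1,\dots,x_{2q})$ in which each $x_t$ is a neighbor of $y\in Y$. Repetitions are allowed. A *table* $h$ assigns to each label $\rho\in\Sigma'$ a triple $h(\rho)=(P,c,d)$, where $P$ is a plan, $c\in[a]$ and $d\in[b]$.

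The number $K$ of pairs of a star and a table is polynomial in $|\Psi|$. Pad $\Psi$ to length at least $K^{1/\eta}$, apply Fact 8, and let $N=\kappa|X|$.

**Elements.** The ground set consists of all tuples $(t,x,\sigma,S)\in[2q]\times X\times\Sigma\times\mathcal S$.

**Agents.** There is one agent for each star, table $h$ and vector $u\in V^a$. Thus $k=K|V|^a$.

**Functions.** The $j$-th function of this agent is the fraction of points $v\in V^b$ that are covered according to the following rule. Consider an element $(t,x,\sigma,S)$. It covers nothing unless $x=x_t$. If $x=x_t$, look up $(P,c,d)=h(\phi_{xy}(\sigma))$. The element again covers nothing unless $t$ is the slot $t_j$ of the plan $P$. In the remaining case:

* if $j$ is joint in $P$, the element *tests* $u_c$, and it covers all points if $u_c\in S$ and none otherwise;
* if $j$ is private in $P$, the element *tests* $v_d$, and it covers exactly the points $v$ with $v_d\in S$.

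Which coordinate is tested does not depend on $u$ or $v$. The construction has polynomial size and satisfies property 1.

### 3.2 Completeness

Let $\ell$ satisfy all edges, and let $\mathcal C$ be a cover with $\kappa$ sets. For $t=1,\dots,2q$ in turn, list the $N$ elements $(t,x,\ell(x),S)$ with $x\in X$ and $S\in\mathcal C$. Then list the remaining elements.

Consider an agent whose star has center $y$, and let $P$ be the plan in $h(\ell(y))$. For her $j$-th function, the elements $(t_j,x_{t_j},\ell(x_{t_j}),S)$ with $S\in\mathcal C$ all test the same coordinate. Since $\mathcal C$ is a cover, they cover every point. Her cost is thus at most $N\sum_jt_j\le m(q+2)N$, which is property 2.

In particular, if the whole ground set fails to cover some function, then $\Psi$ is unsatisfiable, and the reduction reports this. Otherwise the output is a valid instance.

### 3.3 Soundness

Let $\Psi$ be unsatisfiable, and let $Q$ be as in property 3. Put $D=(1-\eta)\kappa L$ and
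$$z_{t,x}(\sigma)=\frac{|\{S:(t,x,\sigma,S)\in Q\}|}{D}.$$
We choose the star, the table and the vector $u$ in this order.

**Choosing the star.** Take $y$ uniformly, and take its neighbors $x_t$ uniformly and independently. Define
$$z_t(\rho)=\sum_{\sigma:\ \phi_{x_ty}(\sigma)=\rho}z_{t,x_t}(\sigma),\qquad\lambda_t=\sum_\rho z_t(\rho).$$
Each $x_t$ is uniform in $X$, so $\mathbb E\sum_t\lambda_t=|Q|/(D|X|)\le(1-\eta)^2q\Gamma$. By Markov's inequality, with probability at least $\eta$,
$$\sum_t\lambda_t<(1-\eta)q\Gamma.\tag{7}$$

For $t\ne t'$, let $C_{t,t'}=\sum_\rho z_t(\rho)z_{t'}(\rho)/(\lambda_t\lambda_{t'})$, taken to be $0$ if the denominator vanishes. We claim that $\mathbb E[C_{t,t'}]\le\zeta$.

To see this, label each $x$ at random in proportion to $z_{t,x}$. For each $y$, choose a random neighbor $x'$, draw $\sigma'$ in proportion to $z_{t',x'}$, and give $y$ the label $\phi_{x'y}(\sigma')$. All draws are independent, and a zero vector yields an arbitrary label. The expected fraction of satisfied edges is at least $\mathbb E[C_{t,t'}]$, so Fact 7 proves the claim.

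Consequently, $\sum_{t\ne t'}C_{t,t'}$ exceeds $8q^2\zeta/\eta$ with probability at most $\eta/2$. Fix a star for which this does not happen and (7) holds. Then
$$\sum_{t\ne t'}\sum_\rho z_t(\rho)z_{t'}(\rho)\le(q\Gamma)^2\cdot\frac{8q^2\zeta}\eta=\frac{\theta\eta}2.\tag{8}$$

**Choosing the table.** We keep a counter $Z_c$ for each $c\in[a]$ and a counter $Z_{j,d}$ for each $(j,d)\in[m]\times[b]$. An entry $h(\rho)=(P,c,d)$ adds $z_{t_J}(\rho)$ to $Z_c$ if $J\neq\emptyset$. It also adds $z_{t_j}(\rho)$ to $Z_{j,d}$ for each private $j$. Thus exactly $DZ_c$ elements of $Q$ test $u_c$, and exactly $DZ_{j,d}$ test $v_d$ in function $j$. We will keep every counter at most $1$.

Call $\rho$ *heavy* if $z_t(\rho)\ge\theta$ for some $t$, and *light* otherwise. For a heavy $\rho$, fix such a $t$ and pick $t'\in\{1,2\}\setminus\{t\}$. Set $h(\rho)=(P,1,1)$, where $P$ makes all indices joint in slot $t'$. This entry adds $z_{t'}(\rho)\le z_t(\rho)z_{t'}(\rho)/\theta$ to one counter. By (8), all heavy labels together add at most $\eta/2$.

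By (7), we can apply the definition of forcing to $\lambda/(1-\eta)$. We obtain a distribution on plans whose loads under $\lambda$ satisfy $\mathbb E[A]\le(1-\eta)a$ and $\mathbb E[B_j]\le(1-\eta)b$. For each light $\rho$, draw $P$ from this distribution and draw $c$ and $d$ uniformly, all independently.

The expected contribution of the light labels is at most $\mathbb E[A]/a\le1-\eta$ for $Z_c$. It is at most $\mathbb E[B_j]/b\le1-\eta$ for $Z_{j,d}$. Each contribution is a sum of independent variables in $[0,\theta]$, so its variance is at most $\theta$. By Chebyshev's inequality, it exceeds $1-\eta/2$ with probability at most $4\theta/\eta^2=1/(2(a+mb))$. There are $a+mb$ counters, so some table keeps all of them at most $1$.

**Choosing the coordinates.** At most $D$ elements of $Q$ test $u_c$. By Fact 8, their sets do not cover $V$, and we choose $u_c$ outside these sets. Doing this for each $c$ completes the choice of an agent.

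In the same way, for each $j$ and $d$, choose $v^j_d$ outside the sets of the elements of $Q$ that test $v_d$ in function $j$. No element of $Q$ covers the point $v^j$ of the agent's $j$-th function. This proves property 3 and Lemma 6. ∎

## 4 Stamped Greedy for SRMA

This section describes the algorithm of Theorem 2. It assigns time stamps to elements, in any order, and finally sorts the elements by stamp. Fix $p\ge1$ and a small $\eta\in(0,1/2)$, and write $g=g^+(p)$.

**A rough ordering.** Run normalized greedy on the combined functions of any $k'$ agents. By [3], their total cost is at most $(4\ln(1/\epsilon)+8)k'\,\mathrm{OPT}$. At least half of them pay at most twice the average. Remove these agents and repeat, starting from all $k$ agents. Interleaving the resulting orderings gives an ordering $\hat\pi$ of cost at most $\Lambda\cdot\mathrm{OPT}$, where
$$\Lambda=(8\ln(1/\epsilon)+16)(1+\log_2k).$$

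Every ordering is an $n$-approximation. By trying $O_\eta(\log(2n))$ values and keeping the best output, we may therefore assume that we know $T$ with $\mathrm{OPT}\le T\le(1+\eta)\mathrm{OPT}$.

**States and moves.** The set $G$ of *stamps* consists of $\eta,\ \eta(1+\eta),\ \eta(1+\eta)^2,\dots$, up to the first value $s_{\max}\ge n$. For each $s\in G$ we keep a set $U_s$ and a counter $N_s$. Initially, $U_s$ consists of the first $\min\{n,\lfloor s\rfloor\}$ elements of $\hat\pi$, and $N_s=0$.

A *move* $(e,s')$ inserts $e$ into $U_s$ and increments $N_s$ for every $s\ge s'$. The empty move changes nothing. The sets stay nested, and $|U_s|\le s+N_s$.

**The potential.** For a probability vector $c$ and a non-negative vector $\nu$, write $\mathrm{KL}(c\|\nu)=\sum_uc_u\ln(c_u/\nu_u)$, which may be infinite. Fix an agent $i$ and omit her superscript. For each pair $u=(j,s)\in[m]\times G$, let
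$$R_u=1-f_j(U_s),\qquad\omega_u=w_js/T,\qquad\nu_u=\omega_uR_u^\eta.$$
Let $K_i$ be the set of probability vectors $c$ on $[m]\times G$ such that $\sum_sc_{j,s}/s\le w_j/T$ for every $j$. Define
$$D_i=\min_{c\in K_i}\mathrm{KL}(c\|\nu),\qquad F_i=\exp(-pD_i/\eta),$$
with $D_i=\infty$ if $K_i$ is empty. Set
$$\bar F=(2\Lambda/\eta)^{p/\eta},\qquad Z=g\,s_{\max},\qquad C=2+2\sum_{z\ge0}e^{-\eta(1+\eta)^z},\qquad\tau^*=\frac{\ln(2Ck\bar F\epsilon^{-p})}{1-\eta}.$$
The potential at time $\tau$ is
$$\Phi_\tau=\frac{e^{(1-\eta)\tau}}{k\bar F}\sum_{i=1}^kF_i+\sum_{s\in G}(1+\eta)^{N_s}e^{-\eta gs\tau-s}.$$
The first sum tracks the agents that are still unsatisfied. The second limits the number of elements with small stamps.

> **Algorithm 1: Stamped Greedy**
>
> 1. Compute $\hat\pi$ and initialize $U_s$ and $N_s$.
> 2. For $h=1,\dots,\lceil Z\tau^*\rceil$, apply the move, possibly empty, that minimizes $\Phi_{h/Z}$.
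> 3. Output the elements in order of the least $s$ for which they belong to $U_s$.

Each $D_i$ is the minimum of an explicit convex function over a polytope, after we restrict to the coordinates with $\nu_u>0$. The ellipsoid method computes it to any inverse-polynomial additive error. We choose the precision so that inexact choices in step 2 increase the potential by a factor of at most $2$ over the whole run. The running time is polynomial in the input size, which includes $\log(1/\epsilon)$.

## 5 Analysis

The analysis rests on two lemmas. Let $s_j$ be the least stamp $s$ for which $U_s$ covers the $j$-th function of the agent under consideration.

**Lemma 9.** *Initially $F_i\le\bar F$. Whenever $F_i<\epsilon^p$, agent $i$ has $\sum_jw_js_j\le(1+2\eta)T$.*

**Lemma 10.** *There is a random move that increments each $N_s$ with probability at most $gs/Z$. From any state, it leads to new values $F_i'$ with $\mathbb E[F_i']\le(1-(1-\eta)/Z)F_i$ for all $i$.*

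*Proof of Theorem 2.* Lemma 9 gives $\Phi_0\le C/2$. By Lemma 10, making the random move while advancing $\tau$ by $1/Z$ does not increase the potential in expectation. Hence the best move does not increase it. Allowing for numerical error, the algorithm ends with $\Phi_\tau\le C$, where $\tau^*\le\tau\le\tau^*+1$.

The first sum in $\Phi_\tau$ gives $F_i\le Ck\bar Fe^{-(1-\eta)\tau}<\epsilon^p$ for every $i$. The second gives $N_s\ln(1+\eta)\le\eta gs\tau+s+\ln C$. Since $s\ge\eta$ and $\ln(1+\eta)\ge\eta/(1+\eta)$, it follows that
$$|U_s|\le\big((1+\eta)g\tau+O_\eta(1)\big)s.$$
The cover time of $f_j$ is at most $|U_{s_j}|$. By Lemma 9, the output costs at most
$$\big((1+\eta)g\tau+O_\eta(1)\big)(1+2\eta)(1+\eta)\,\mathrm{OPT}.$$
Finally, $\ln\bar F\le\eta\ln(k/\epsilon)+O_{p,\eta}(1)$. Thus $\tau\le\frac{1+\eta}{1-\eta}(\ln k+p\ln(1/\epsilon))+O_{p,\eta}(1)$, and a small $\eta$ gives the theorem. ∎

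We use two standard properties of relative entropy. Jensen's inequality gives
$$\mathrm{KL}(c\|\nu)\ge-\ln\sum_u\nu_u.\tag{9}$$
Next, suppose that $c$ minimizes $\mathrm{KL}(\cdot\|\nu)$ over a closed convex set of probability vectors, and that the minimum is finite. Csiszár's inequality [6] states that every $\tilde c$ in the set satisfies
$$\mathrm{KL}(\tilde c\|\nu)\ge\mathrm{KL}(c\|\nu)+\mathrm{KL}(\tilde c\|c).\tag{10}$$
Scaling $\nu$ shifts both sides equally, so $\nu$ need not be normalized.

*Proof of Lemma 9.* Initially, $R_{j,s}>0$ only if $s<\mathrm{cov}(f_j,\hat\pi)$. These stamps sum to at most $(2/\eta)\,\mathrm{cov}(f_j,\hat\pi)$. Hence $\sum_u\nu_u\le2\Lambda/\eta$, and (9) gives $F_i\le\bar F$.

For the second claim, consider the pairs $u=(j,s_j/(1+\eta))$ with $s_j>\eta$. Each of them has $R_u\ge\epsilon$. Let $\Omega$ be the sum of their values $\omega_u$. If $\Omega\ge1$, the vector with $c_u=\omega_u/\Omega$ on these pairs belongs to $K_i$. It shows that $D_i\le\eta\ln(1/\epsilon)$, so $F_i\ge\epsilon^p$.

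Thus $F_i<\epsilon^p$ implies $\Omega<1$, and these functions contribute at most $(1+\eta)T$ to $\sum_jw_js_j$. The other functions contribute at most $\eta\sum_jw_j\le\eta T$. ∎

The random move of Lemma 10 samples the optimal ordering through the following kernel.

**Proposition 11.** *There is a non-increasing function $\psi:[0,\infty)\to[0,\infty)$ with integral $g^+(p)$ and the following property. If $c$ is a probability vector and $r_u\ge0$ satisfy $\sum_uc_ur_u\le1$, then some probability vector $c'\le pc$ has $\sum_uc'_u\psi(r_u)\ge1$.*

*Proof.* Let $H=p^2-p+1$ and $y_0=(p-1)/H$, and write $x_+=\max\{x,0\}$. Define
$$\psi(r)=\begin{cases}1+\frac{\sqrt H}p\big(\frac pH-r\big)_+&r\le1+y_0,\\[2pt]\big(1-\sqrt H\,(r-1)\big)_+&r>1+y_0.\end{cases}$$
This function is non-increasing. Since $p\le H$ and $\sqrt H\,y_0<1$, its integral is
$$1+y_0+\frac p{2H^{3/2}}+\frac{(1-\sqrt H\,y_0)^2}{2\sqrt H}=1+\frac1{2\sqrt H}+\frac{p+(p-1)^2}{2H^{3/2}}=1+\frac1{\sqrt H}.$$

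Form $c'$ by taking one unit of mass from $pc$ in increasing order of $r_u$. Let $1+y$ be the largest $r_u$ in the support of $c'$. If $y\le y_0$, then $\psi\ge1$ on this support and we are done.

Suppose that $y>y_0$. The remaining mass $p-1$ lies on values $r_u\ge1+y$, so
$$\sum_uc'_ur_u\le p-(p-1)(1+y)=1-(p-1)y.$$
Hence the affine function $l(r)=1+\frac{\sqrt H}p(1-(p-1)y-r)$ has mean at least $1$ under $c'$. It suffices to show that $l\le\psi$ on $[0,1+y]$.

For $r\le1+y_0$, this follows from $1-(p-1)y\le1-(p-1)y_0=p/H$. For $r=1+y'$ with $y_0<y'\le y$, we have
$$l(r)=1-\tfrac{\sqrt H}p\big((p-1)y+y'\big)\le1-\sqrt H\,y'\le\psi(r).\qquad∎$$

*Proof of Lemma 10.* Let $\pi^*$ be an optimal ordering. Choose the move so that, for all $t\in[n]$ and $s\in G$,
$$\Pr[\text{the element is }\pi^*(t)\text{ and the stamp is at most }s]=\psi(t/s)/Z.$$
These numbers are non-decreasing in $s$, and $\sum_t\psi(t/s)\le s\int_0^\infty\psi=gs\le Z$. So they define a distribution, with the remaining probability on the empty move. The same inequality proves the claim about $N_s$.

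Fix an agent. If $F_i=0$, it stays $0$. Otherwise let $c$ attain $D_i$, and put $r_{j,s}=\mathrm{cov}(f_j,\pi^*)/s$. The constraints of $K_i$ give
$$\sum_uc_ur_u\le\frac1T\sum_jw_j\,\mathrm{cov}(f_j,\pi^*)\le1.\tag{11}$$
Let $c'$ be given by Proposition 11.

Write the residuals after the move as $(1-\Delta_u)R_u$, with $\Delta_u=0$ when $R_u=0$. Consider $u=(j,s)$ with $R_u>0$. By submodularity, the marginal values at $U_s$ of the first $\mathrm{cov}(f_j,\pi^*)$ elements of $\pi^*$ sum to at least $R_u$. Each of these elements is inserted into $U_s$ with probability at least $\psi(r_u)/Z$. Hence $\mathbb E[\Delta_u]\ge\psi(r_u)/Z$. For $\bar\Delta=\sum_uc'_u\Delta_u$, we obtain
$$\mathbb E[\bar\Delta]\ge1/Z.\tag{12}$$

Now fix the outcome of the move, and let $\nu'_u=\nu_u(1-\Delta_u)^\eta$. By (10) and then (9), every $\tilde c\in K_i$ satisfies
$$\mathrm{KL}(\tilde c\|\nu')\ \ge\ D_i+\sum_u\tilde c_u\ln\frac{\tilde c_u}{c_u(1-\Delta_u)^\eta}\ \ge\ D_i-\ln\sum_uc_u(1-\Delta_u)^\eta.$$
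Therefore
$$\begin{aligned}
\frac{F'_i}{F_i}&\le\Big(\sum_uc_u(1-\Delta_u)^\eta\Big)^{p/\eta}\\
&\le\Big(1-\frac1p\sum_uc'_u\big(1-(1-\Delta_u)^\eta\big)\Big)^{p/\eta}&&[\text{since }c\ge c'/p]\\
&\le\exp\Big(-\frac{1-(1-\bar\Delta)^\eta}\eta\Big)&&[\text{concavity of }x^\eta]\\
&\le1-(1-\eta)\bar\Delta.
\end{aligned}$$
The last step uses $(1-x)^{1-\eta}\le1-(1-\eta)x$, which gives
$$\frac{1-(1-\bar\Delta)^\eta}\eta=\int_0^{\bar\Delta}\frac{dx}{(1-x)^{1-\eta}}\ge\int_0^{\bar\Delta}\frac{(1-\eta)\,dx}{1-(1-\eta)x}=-\ln\big(1-(1-\eta)\bar\Delta\big).$$
Taking expectations and using (12) completes the proof. ∎

## 6 Tight Approximation for Shared Functions

This section proves Theorem 4.

### 6.1 The Lower Bound

Fix integers $a'\ge1$ and $b'\ge0$. By the first part of Lemma 5, we can apply Lemma 6 with $m=2$, $(a,b)=(1,a'+b')$ and $\Gamma=2(a'+b')$. Let $k_0\le|V|^{1+\eta}$ be the number of agents obtained.

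Split the point set of each function into $|V|^{a'}$ *pieces* according to the first $a'$ coordinates. Each piece defines a coverage function, and these functions form the shared list. Thus $M=2k_0|V|^{a'}$ and $\epsilon=|V|^{-b'}$.

A new agent consists of an old agent together with one piece of each of her two functions. She gives weight $1$ to these two pieces and weight $0$ to all others. There are $k_0|V|^{2a'}\le M^2$ new agents.

A function is covered exactly when its last piece is covered. Hence every ordering has the same cost in the two instances, and the gap remains at least $(1-\eta)^3\frac q{q+2}\cdot2(a'+b')L$. For large $L$ we have
$$a'L\le\ln M\le(a'+2)L,\qquad\ln(1/\epsilon)=b'L.$$
Take $q$ and $a'$ large, $\eta$ small, and $b'/a'$ close to the prescribed constant. The gap then exceeds $(2-\delta)\ln(M/\epsilon)$. The choice $b'=0$ gives $\epsilon=1$.

If positive weights are required, replace each zero weight by $\eta/(nM)$. This changes all costs by a factor of at most $1+\eta$.

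### 6.2 The Upper Bound

We run Algorithm 1 with $p=1$, so that $g=2$, and make two changes.

First, build $\hat\pi$ by repeatedly appending an element that increases some function. By submodularity, such an element exists until all functions are covered. This takes at most $M/\epsilon$ steps, after which the other elements are appended.

Second, use one potential for all agents. The polytopes $K_i$ now live on the same index set $[M]\times G$. Let $K^*$ be the convex hull of their union, over which we can optimize in polynomial time. Define
$$F=\exp\Big(-\min_{c\in K^*}\mathrm{KL}(c\|R)\Big),\qquad\bar F=M\Big(1+\log_{1+\eta}\frac M{\epsilon\eta}\Big).$$
In $\Phi_\tau$ and $\tau^*$, replace $\sum_iF_i$ by $F$ and $k$ by $1$. The three properties used in the proof of Theorem 2 continue to hold.

* Initially, at most $\bar F$ of the residuals $R_u$ are non-zero. So (9) gives $F\le\bar F$.
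* If some agent has $\Omega\ge1$ in the proof of Lemma 9, the vector constructed there has $\mathrm{KL}(c\|R)\le\ln(1/\epsilon)$. Hence $F<\epsilon$ implies $\sum_jw_js_j\le(1+2\eta)T$ for every agent.
* The bound $\sum_uc_ur_u\le1$ in (11) is linear in $c$, so it holds on $K^*$. Since $p=1$, we have $c'=c$. Now (10) and (9) give $F'\le F\sum_uc_u(1-\Delta_u)=(1-\bar\Delta)F$. By (12), $\mathbb E[F']\le(1-1/Z)F$.

That proof therefore gives the ratio $(2+O(\eta))\ln(\bar F/\epsilon)+O_\eta(1)$. For small $\eta$, this is at most $(2+\delta)\ln(M/\epsilon)+O_\delta(1)$. ∎

**Min-sum set cover.** For $\epsilon=1$, Theorem 2 with a large $p$ gives the ratio $(1+\delta)\ln k+O_\delta(1)$. Together with Theorem 4, this gives $(1+\delta)\min\{\ln k,2\ln M\}+O_\delta(1)$.

For the matching lower bound, duplicate agents in Section 6.1 until $k=M^2$. Adding more duplicate agents, or adding functions of weight zero, then brings $\ln k/\ln M$ arbitrarily close to any prescribed positive constant. Neither operation changes the gap or the value of $\min\{\ln k,2\ln M\}$.

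## 7 Conclusion

Unless $\mathrm P=\mathrm{NP}$, the coefficients of $\ln k$ and $\ln(1/\epsilon)$ in an approximation ratio for SRMA cannot be minimized at the same time. The leading constant is now known for shared functions, and in the two limits $\ln k/\ln(1/\epsilon)\to0$ and $\ln k/\ln(1/\epsilon)\to\infty$.

Between these limits we do not determine the exact threshold, and our bounds differ by a factor of up to $1.27$. A first target is the coefficient of $\sqrt{\ln k\,\ln(1/\epsilon)}$ when $\ln k/\ln(1/\epsilon)$ is large, which lies asymptotically between $\sqrt2$ and $2$. The best constant for decision trees with multiple distributions is also left open.

## References

[1] H. Al-Thani, Y. Cui and V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

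[3] Y. Azar and I. Gamzu. Ranking with submodular valuations. *SODA*, 2011.

[4] N. Bansal, J. Batra, M. Farhadi and P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. *SODA*, 2021.

[5] Q. Chen, S. Im, B. Moseley, C. Xu and R. Zhang. Min-max submodular ranking for multiple agents. *AAAI*, 2023.

[6] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

[7] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

[9] U. Feige, L. Lovász and P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.

[10] S. Im, V. Nagarajan and R. van der Zwaan. Minimum latency submodular cover. *ACM Trans. Algorithms*, 2016.

[11] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.

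[12] D. Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. *Theory of Computing*, 2015.

[13] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[14] N. E. Young. Randomized rounding without solving the linear program. *SODA*, 1995.

[15] A tight 4-approximation for generalized min-sum set cover via bidirectional kernel rounding. arXiv:2612.46663.

## A Estimates and the Proof of Corollary 3

**Proof of (1).** For $p\le2$,
$$g^-(p)(a+pb)-a-2b=\frac a{p^2}+b\Big(p+\frac1p-2\Big)\ge\frac a4.$$
For $p\ge2$, the same difference equals $\frac a{2p}+b(p-\frac32)\ge\frac a{2p}+\frac{bp}4\ge\sqrt{ab/2}$. The middle inequality of (1) follows from $g^-(p)\le1+1/p\le g^+(p)$.

The choice $p=1$ gives $\Gamma^+\le2a+2b$, which suffices when $a<b$. When $a\ge b$, let $z=\sqrt{a/b}$ and $p=z+\frac12$. Then $g^+(p)<1+1/z$, so
$$\Gamma^+\le(1+1/z)(a+b/2+zb)\le a+2b+2\sqrt{ab}.$$

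**Proof of (2).** First, $(1+\frac1{2p})(a+pb)\ge a+pb+\frac a{2p}\ge a+\sqrt{2ab}$. Next, with $x=1/p$,
$$(1+x^2)(a+b/x)\ge2(a+b)-2a(1-x)+b(1-x)^2\ge2(a+b)-a^2/b.$$
Finally, $p^2-p+1\ge\frac34p^2$ gives $g^+(p)\le1+1.16x$. This is at most $1.27(1+x^2)\le1.27\,g^-(p)$, because $1.27x^2-1.16x+0.27$ has negative discriminant.

**Proof of Corollary 3.** Let $(\alpha,\beta)$ be achievable. Theorem 1 gives $\alpha a+\beta b\ge\Gamma^-(a,b)$ for all positive integers $a,b$. By (2) and continuity, every real $\gamma>0$ satisfies
$$(\alpha-1)\gamma+\beta\ge\sqrt{2\gamma},\qquad\beta-2\ge(2-\alpha)\gamma-\gamma^2.$$
Letting $\gamma\to\infty$ in the first inequality gives $\alpha>1$. Taking $\gamma=1/(2(\alpha-1)^2)$ then gives $\beta\ge1/(2(\alpha-1))$. Taking the supremum over $\gamma$ in the second inequality gives the third bound.

For the achievable pairs, apply Theorem 2 with a sufficiently small error parameter. The choice $p=1$ gives $(2+\delta,2+\delta)$. The choice $p=1/\delta+1/2$ gives $(1+\delta,\,1/\delta+2)$, since $g^+(p)<1+\delta$ and $(1+\delta)p\le1/\delta+2$. ∎
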